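# Extending a Monotone Operator beyond the Feasible Set: Criteria for Uniform and Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extragradient-type methods often evaluate the cost operator outside the feasible set, and are commonly analysed for operators that are monotone and regular on the whole space. The theorems of Minty and Kirszbraun extend monotonicity and Lipschitz continuity separately. We study when monotonicity and regularity can be extended together. In a uniformly convex and uniformly smooth Banach space, we characterize the monotone operators with bounded graph that have a monotone extension which is uniformly continuous on bounded sets. In a Hilbert space, for an arbitrary domain, an inequality on finite networks determines the least Lipschitz constant of a monotone extension within a factor of 10. On convex domains we obtain tests involving only two points and their midpoint: for uniform continuity on bounded convex sets, and for Lipschitz continuity on closed convex subsets of $\mathbb R^n$. For finite data in Euclidean space the criterion is algebraic, and deciding it is coNP-complete when the dimension is part of the input.

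## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:C\to E^*$. The variational inequality problem of Hartman and Stampacchia [2] asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\qquad\text{for all }y\in C.$$
It involves $A$ only on $C$. The same is true of Korpelevich's extragradient method [3], which projects onto $C$ twice per step. Censor, Gibali and Reich [4] saved one of these projections in Hilbert space as follows.

**Algorithm 1: Subgradient extragradient method**
$$\begin{aligned}y_n&=P_C(x_n-\tau Ax_n),\\ T_n&=\{z:\langle x_n-\tau Ax_n-y_n,z-y_n\rangle\le0\},\\ x_{n+1}&=P_{T_n}(x_n-\tau Ay_n).\end{aligned}$$

Here $x_n$ may leave $C$, so $A$ must be available outside $C$. Methods with infeasible iterates are commonly analysed by assuming that $A$ is monotone, or pseudomonotone, and Lipschitz on the whole space; see, for instance, [5].

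The paper [1] develops an inertial form of Algorithm 1 in $p$-uniformly convex and uniformly smooth spaces. Its condition (C2) introduces $A$ on $C$, but asks for pseudomonotonicity and the bound $\|Ax-Ay\|\le L\|x-y\|^{p-1}$ on $E$. For $p>2$, subdividing a segment shows that this bound makes $A$ constant, so we work with Lipschitz or uniform continuity instead. The passage from $C$ to $E$ then raises a basic question:

> Which monotone operators on a subset of $E$ are restrictions of Lipschitz, or uniformly continuous, monotone operators on $E$?

Lipschitz maps between Hilbert spaces always extend [6], and monotone sets have maximal monotone extensions [7,8], which can be made explicit [9]. Gradients of smooth convex functions are characterized by two-point inequalities [10,11]. For Lipschitz monotone operators, Ryu, Taylor, Bergeling and Giselsson [12] showed that the two defining inequalities do not guarantee an extension. This obstructs exact worst-case analysis of the extragradient method [13]. Rubbens, Hendrickx and Taylor [14] derived stronger necessary conditions. To our knowledge, no necessary and sufficient condition was known, even allowing a loss in the constant.

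We give four answers.

1. In uniformly convex and uniformly smooth spaces, a barycentric condition characterizes the bounded graphs that have a monotone extension uniformly continuous on bounded sets (Theorem 1). On bounded convex sets it reduces to a midpoint test (Corollary 1).
2. In Hilbert spaces, a network inequality characterizes Lipschitz monotone extension from arbitrary sets, with a universal loss of at most 10 (Theorem 2).
3. On closed convex subsets of $\mathbb R^n$, a midpoint inequality characterizes the Lipschitz monotone operators that extend, with a loss depending only on $n$ (Theorem 3).
4. For finite data in Hilbert space, continuous and Lipschitz monotone extendability are equivalent. Deciding them for rational data is coNP-complete (Theorem 4).

All four rest on one construction. Section 4 shows that extension fails for a very simple Karush–Kuhn–Tucker operator, and that barycentres alone cannot give a dimension-free Lipschitz criterion.

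## 2. Preliminaries

Let $S\subset E$ be nonempty and let $A:S\to E^*$ be *monotone*, that is,
$$\gamma(s,t):=\langle As-At,s-t\rangle\ge0\qquad(s,t\in S).$$
An *extension* of $A$ is a single-valued map $B:E\to E^*$ that agrees with $A$ on $S$. Hilbert norms are written $|\cdot|$.

Let $P(S)$ be the set of finitely supported probability measures on $S$, and let $\delta_s$ be the point mass at $s$. For $\mu\in P(S)$ put
$$x_\mu=\sum_s\mu(s)s,\qquad g_\mu=\sum_s\mu(s)As,\qquad \gamma_\mu(s)=\sum_t\mu(t)\gamma(s,t),$$
$$c(\mu)=\tfrac12\sum_{s,t}\mu(s)\mu(t)\gamma(s,t)=\sum_s\mu(s)\langle As,s\rangle-\langle g_\mu,x_\mu\rangle\ge0.$$
We also use $x_h$ and $g_h$ for signed measures $h$. Expanding gives
$$\sum_s\mu(s)\langle As-f,s-y\rangle=c(\mu)+\langle g_\mu-f,x_\mu-y\rangle\qquad(y\in E,\ f\in E^*).\tag{1}$$
For finite $S$, we write $P^\circ(S)$ for the measures of full support, and a dot for the scalar product of $\mathbb R^S$.

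If $E$ is uniformly convex and uniformly smooth, so is $E^*$. The normalized duality mapping $J$ and its inverse are then uniformly continuous on bounded sets. Put
$$\phi(a,b)=\|a\|^2-2\langle Jb,a\rangle+\|b\|^2,$$
so that $\phi(a,b)+\phi(b,a)=2\langle Ja-Jb,a-b\rangle$. Let $\phi_*$ be the same function on $E^*$.

**Lemma 1** ([18]). *In a smooth, uniformly convex space, bounded sequences with $\phi(a_n,b_n)\to0$ satisfy $a_n-b_n\to0$.*

**Lemma 2** (Debrunner–Flor [8]). *Let $K\subset\mathbb R^m$ be nonempty, compact and convex, let $M\subset K\times\mathbb R^m$ be monotone, and let $f:K\to\mathbb R^m$ be continuous. Then some $\mu\in K$ satisfies $(f(\mu)-r)\cdot(\mu-\nu)\ge0$ for all $(\nu,r)\in M$.*

**Lemma 3.** *If $B$ is a monotone extension of $A$, then for $\mu\in P(S)$ and $t>0$,*
$$\|g_\mu-Bx_\mu\|\le\frac{c(\mu)}t+\sup_{\|h\|=1}\|B(x_\mu+th)-Bx_\mu\|.$$
*If $B$ is $L$-Lipschitz, then $\|g_\mu-Bx_\mu\|\le2\sqrt{Lc(\mu)}$.*

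**Proof.** Take $y=x_\mu+th$ and $f=By$ in (1). The left side is nonnegative, so $t\langle g_\mu-By,h\rangle\le c(\mu)$. Take the supremum over $h$, and optimize $t$ for the last assertion. ∎

**Definition 1.** A *network over $A$* consists of a finite graph with conductances $a_{ij}=a_{ji}\ge0$, a set of boundary nodes, and pairs $(x_i,g_i)\in E\times E^*$ such that:

- at each boundary node, $x_i\in S$ and $g_i=Ax_i$;
- at every other node, $\sum_ja_{ij}(x_i-x_j)=0$ and $\sum_ja_{ij}(g_i-g_j)=0$.

Write $\mathcal E(u,v)=\sum_{\{i,j\}}a_{ij}\langle u_i-u_j,v_i-v_j\rangle$. In a Hilbert space, summation by parts gives $\mathcal E(u,x)=\mathcal E(u,g)=0$ whenever $u$ vanishes on the boundary.

**Passage to infinite sets.** Fix an ultrafilter on the finite subsets $F\subset S$ that contains each family $\{F:s\in F\}$. Suppose that $B_F$ is a monotone extension of $A|_F$, and that $B_Fx$ is bounded along the ultrafilter for each $x$. The pointwise weak* limit is then a monotone extension of $A$. It inherits every common upper bound on $\|B_Fx-B_Fy\|$.

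## 3. Main Results

Throughout this section, $A$ is monotone. We assign to each $x\in E$ a measure on $S$ and use its barycentres to define the extension. A monotone penalty on the simplex of measures controls how these barycentres vary with $x$. The penalty need not be a gradient.

**Assumption 1.**

- **(C1)** $E$ is uniformly convex and uniformly smooth, and $S$ is finite.
- **(C2)** $\Theta:P(S)\times P(S)\to[0,\infty)$ is continuous, and $\rho:P^\circ(S)\to\mathbb R^S$ satisfies $(\rho(\mu)-\rho(\nu))\cdot(\mu-\nu)\ge\Theta(\mu,\nu)$.
- **(C3)** $\rho(\mu)\cdot(\mu-\delta_s)\ge-\gamma_\mu(s)$ for all $\mu\in P^\circ(S)$ and $s\in S$.

**Algorithm 2: Penalized barycentric extension**

Fix $\lambda>0$ and let $x\in E$.

**Step 1.** For $\mu\in P(S)$, put $w=x-x_\mu$ and
$$f_s(x,\mu)=-\langle As-g_\mu-2\lambda Jw,\ s-x_\mu-2w\rangle\qquad(s\in S).$$

**Step 2.** Choose $\mu\in P(S)$, taking $\mu=\delta_x$ if $x\in S$, such that
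$$(f(x,\mu)-\rho(\nu))\cdot(\mu-\nu)\ge0\qquad\text{for all }\nu\in P^\circ(S).\tag{2}$$

**Step 3.** Set $Bx=g_\mu+\lambda Jw$.

**Lemma 4.** *Under Assumption 1, Algorithm 2 defines a monotone extension of $A$. If $(\mu,w)$ and $(\mu',w')$ correspond to $x$ and $x'$, then*
$$\langle Bx-Bx',x-x'\rangle\ge\lambda\langle Jw-Jw',w-w'\rangle+\tfrac12\Theta(\mu,\mu').\tag{3}$$

**Proof.** Lemma 2 provides a solution of (2). If $x\in S$, then $f(x,\delta_x)=-\gamma(x,\cdot)$, so (C3) says that $\delta_x$ solves (2). Thus $B$ extends $A$.

Write $f=f(x,\mu)$ and $f'=f(x',\mu')$. Up to a term independent of $s$,
$$f_s=-\langle As,s\rangle+\langle As,x_\mu+2w\rangle+\langle g_\mu+2\lambda Jw,s\rangle.$$
Since $\mu-\mu'$ has total mass zero,
$$(f-f')\cdot(\mu-\mu')=2\langle Bx-Bx',x-x'\rangle-2\lambda\langle Jw-Jw',w-w'\rangle.$$
It remains to bound the left side below by $\Theta(\mu,\mu')$.

Fix $\xi\in P^\circ(S)$ and $t,\varepsilon\in(0,\frac12)$, and set
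$$\nu=(1-\varepsilon)(\mu+t(\mu'-\mu))+\varepsilon\xi,\qquad \nu'=(1-\varepsilon)(\mu'+t(\mu-\mu'))+\varepsilon\xi.$$
Then $\nu-\mu=t(\mu'-\mu)+\frac{\varepsilon}{1-\varepsilon}(\xi-\nu)$, and (C3) gives $\rho(\nu)\cdot(\xi-\nu)\le\max\gamma$. Hence (2) implies
$$t(\rho(\nu)-f)\cdot(\mu'-\mu)\ge-K\varepsilon,$$
with $K$ independent of $t$ and $\varepsilon$. Add the corresponding inequality for $\nu'$. Since $\nu'-\nu=(1-\varepsilon)(1-2t)(\mu'-\mu)$, condition (C2) yields
$$(f'-f)\cdot(\mu'-\mu)\ge\Theta(\nu,\nu')-2K\varepsilon/t.$$
Let $\varepsilon\to0$ and then $t\to0$. ∎

**Theorem 1.** *Let $E$ be uniformly convex and uniformly smooth, and let $S$ and $A(S)$ be bounded. Then $A$ has a monotone extension that is uniformly continuous on bounded sets if and only if, for all sequences $\mu_n,\nu_n\in P(S)$,*
$$\|x_{\mu_n}-x_{\nu_n}\|+c(\mu_n)+c(\nu_n)\to0\quad\Longrightarrow\quad\|g_{\mu_n}-g_{\nu_n}\|\to0.\tag{4}$$

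**Proof.** Necessity follows from Lemma 3. For sufficiency, rescale so that $\|s\|,\|As\|\le\frac12$ on $S$. Then $\gamma\le1$. Fix a finite $F\subset S$. We construct a penalty $\rho=\rho^0+\rho^1$ on $P(F)$.

First put
$$\rho^0_s(\mu)=2\sum_t\mu(t)\gamma_\mu(t)\gamma(s,t)-\gamma_\mu(s)^2.$$
Then $\rho^0(\mu)\cdot(\mu-\nu)=2\int\gamma_\mu(\gamma_\mu-\gamma_\nu)\,d\mu-\int\gamma_\mu^2\,d(\mu-\nu)$. Adding the symmetric expression gives
$$(\rho^0(\mu)-\rho^0(\nu))\cdot(\mu-\nu)=\int(\gamma_\mu-\gamma_\nu)^2\,d(\mu+\nu)\ge2(c(\mu)-c(\nu))^2.\tag{5}$$
The last step is Cauchy–Schwarz, applied to $c(\mu)-c(\nu)=\frac12\int(\gamma_\mu-\gamma_\nu)\,d(\mu+\nu)$.

Next let $\Psi(\mu)=1+\|g_\mu\|^2\in[1,\frac54]$, and put
$$\rho^1_s(\mu)=2c(\mu)^2\,\Psi(\mu)\,\langle As,J^{-1}g_\mu\rangle.$$
Write $c,\Psi$ for the values at $\mu$ and $c',\Psi'$ for those at $\nu$. We have
$$2\langle g_\mu-g_\nu,J^{-1}g_\mu\rangle=\Psi-\Psi'+\phi_*(g_\nu,g_\mu).$$
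With
$$\Theta(\mu,\nu)=c^2\phi_*(g_\nu,g_\mu)+c'^2\phi_*(g_\mu,g_\nu),$$
it follows that
$$\begin{aligned}(\rho^1(\mu)-\rho^1(\nu))\cdot(\mu-\nu)&\ge\Theta+(c^2\Psi-c'^2\Psi')(\Psi-\Psi')\\&=\Theta+(c\Psi-c'\Psi')^2-\Psi\Psi'(c-c')^2.\end{aligned}$$
Since $\Psi\Psi'<2$, adding (5) proves (C2) on all of $P(F)$. Also $\rho(\delta_s)=-\gamma(s,\cdot)^2$, so
$$\rho(\mu)\cdot(\mu-\delta_s)\ge\rho(\delta_s)\cdot(\mu-\delta_s)\ge-\gamma_\mu(s),$$
which is (C3).

Let $B_F$ be given by Lemma 4 with $\lambda=1$. Then $\|B_Fx\|\le\|x\|+1$. We claim that the maps $B_F$ are uniformly equicontinuous on bounded sets.

Take finite sets $F_n$ and bounded sequences with $x_n-x_n'\to0$. Let $(\mu_n,w_n)$ and $(\mu_n',w_n')$ be the corresponding choices. Both terms on the right of (3) tend to zero. By Lemma 1, $w_n-w_n'\to0$. Hence $Jw_n-Jw_n'\to0$ and $x_{\mu_n}-x_{\mu_n'}\to0$. Every subsequence has a further subsequence of one of two kinds.

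- If $c(\mu_n)+c(\mu_n')\to0$, then $g_{\mu_n}-g_{\mu_n'}\to0$ by (4).
- If $c(\mu_n)$ or $c(\mu_n')$ stays away from zero, the same conclusion follows from $\Theta(\mu_n,\mu_n')\to0$ and Lemma 1 in $E^*$.

Thus $B_{F_n}x_n-B_{F_n}x_n'\to0$, proving the claim. The passage to infinite sets completes the proof. ∎

For a feasible set, only midpoints need to be tested.

**Corollary 1.** *Let $E$ be uniformly convex and uniformly smooth, let $C$ be bounded and convex, and let $A:C\to E^*$ be monotone and uniformly continuous. Then $A$ has a monotone extension that is uniformly continuous on bounded sets if and only if, for all sequences in $C$,*
$$\langle Ax_n-Ay_n,x_n-y_n\rangle\to0\quad\Longrightarrow\quad Ax_n+Ay_n-2A\Big(\frac{x_n+y_n}2\Big)\to0.\tag{6}$$

**Proof.** Lemma 3 gives necessity. Conversely, $A$ is bounded, being uniformly continuous on a bounded convex set. To obtain (4), it suffices to show that
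$$c(\mu_n)\to0\quad\Longrightarrow\quad g_{\mu_n}-Ax_{\mu_n}\to0.\tag{7}$$

Suppose first that each $\mu_n$ is an average of $2^k$ point masses. We use induction on $k$, the case $k=0$ being trivial. Split $\mu_n=(\alpha_n+\beta_n)/2$ into two halves. Then $c(\alpha_n),c(\beta_n)\le4c(\mu_n)$, and
$$\langle g_{\alpha_n}-g_{\beta_n},x_{\alpha_n}-x_{\beta_n}\rangle=4c(\mu_n)-2c(\alpha_n)-2c(\beta_n)\to0.$$
The induction hypothesis gives $\gamma(x_{\alpha_n},x_{\beta_n})\to0$. Together with (6), it then gives (7).

In general, let $\hat\mu$ be the empirical measure of $2^k$ independent samples from $\mu$. Then $\mathbb E\,c(\hat\mu)\le c(\mu)$. Both $E$ and $E^*$ have Rademacher type greater than one [19], so
$$\mathbb E\big(\|x_{\hat\mu}-x_\mu\|+\|g_{\hat\mu}-g_\mu\|\big)\le\varepsilon_k,$$
where $\varepsilon_k\to0$ independently of $\mu$. By Markov's inequality, some sample has $c(\hat\mu)\le3c(\mu)$ and barycentre error at most $3\varepsilon_k$. The first case now gives
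$$\limsup_n\|g_{\mu_n}-Ax_{\mu_n}\|\le3\varepsilon_k+\omega(3\varepsilon_k),$$
where $\omega$ is the modulus of continuity of $A$. Let $k\to\infty$. ∎

We turn to Lipschitz extensions.

**Lemma 5.** *Suppose that Assumption 1 holds in a Hilbert space, and that for some $L>0$ and all $\mu,\nu\in P(S)$,*
$$\big(|g_\mu-g_\nu|-L|x_\mu-x_\nu|\big)_+^2\le2L\,\Theta(\mu,\nu).$$
*Then Algorithm 2 with $\lambda=L$ gives a $10L$-Lipschitz monotone extension.*

**Proof.** Let $b=|Bx-Bx'|$, $r=|x-x'|$ and $u=|w-w'|$. By (3), $Lu^2+\Theta/2\le br$. Therefore
$$b\le Lr+2Lu+\sqrt{2L\Theta}\le Lr+\sqrt{8Lrb}\le5Lr+b/2.\qquad∎$$

**Theorem 2.** *Let $S$ be any nonempty subset of a Hilbert space $H$, let $A:S\to H$ be monotone, and let $L>0$. Consider the condition that every network over $A$ satisfies*
$$\sum_{\{i,j\}}a_{ij}\big(|g_i-g_j|-L|x_i-x_j|\big)_+^2\le4L\,\mathcal E(g,x).\tag{8}$$

1. *If $A$ has an $L$-Lipschitz monotone extension, then (8) holds.*
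2. *If (8) holds, then $A$ has a $10L$-Lipschitz monotone extension.*

**Proof.** (1) Let $B$ be such an extension. By Minty's theorem [7], there is a unique $y_i$ with $Ly_i+By_i=Lx_i+g_i$. Put
$$u_i=g_i-By_i=L(y_i-x_i).$$
This vanishes on the boundary, so
$$0\le\mathcal E(By,y)=\mathcal E(g-u,x+u/L)=\mathcal E(g,x)-\mathcal E(u,u)/L.$$
Moreover,
$$|g_i-g_j|\le|u_i-u_j|+L|y_i-y_j|\le L|x_i-x_j|+2|u_i-u_j|.$$
These two inequalities give (8).

(2) By the passage to infinite sets, we may assume that $S$ is finite. Put
$$\Theta(\mu,\nu)=\frac1{2L}\big(|g_\mu-g_\nu|-L|x_\mu-x_\nu|\big)_+^2.$$
By Lemma 5, it suffices to find $\rho$ satisfying (C2) and (C3).

On a finite set $\mathcal N\subset P^\circ(S)$, these are finitely many linear inequalities in the vectors $\rho(\mu)$. We apply Farkas' lemma. Suppose that nonnegative multipliers $a_{\mu\nu}=a_{\nu\mu}$ and $a_{\mu s}$ satisfy
$$\sum_{\{\mu,\nu\}}a_{\mu\nu}(\rho(\mu)-\rho(\nu))\cdot(\mu-\nu)+\sum_{\mu,s}a_{\mu s}\,\rho(\mu)\cdot(\mu-\delta_s)=0\tag{9}$$
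for every $\rho$. We must show that
$$\sum_{\{\mu,\nu\}}a_{\mu\nu}\Theta(\mu,\nu)\le\sum_{\mu,s}a_{\mu s}\gamma_\mu(s).\tag{10}$$

Identity (9) says that $\sum_\nu a_{\mu\nu}(\mu-\nu)+\sum_sa_{\mu s}(\mu-\delta_s)=0$ for each $\mu\in\mathcal N$. Hence the pairs $(x_\mu,g_\mu)$, with boundary pairs $(s,As)$, form a network over $A$.

Test (9) with $\rho_s(\mu)=-\langle As-g_\mu,s-x_\mu\rangle$. For this choice, (1) gives
$$(\rho(\mu)-\rho(\nu))\cdot(\mu-\nu)=2\langle g_\mu-g_\nu,x_\mu-x_\nu\rangle,$$
$$\rho(\mu)\cdot(\mu-\delta_s)=2\langle g_\mu-As,x_\mu-s\rangle-\gamma_\mu(s).$$
So the right side of (10) equals $2\mathcal E(g,x)$, and (10) follows from (8).

Thus (C2) and (C3) can be satisfied on every finite $\mathcal N$. Adding a constant to all coordinates of $\rho(\mu)$ changes neither condition, so we may require $\rho(\mu)\cdot\mu=0$. With $\Gamma=\max\gamma$, condition (C3) then gives
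$$-\Gamma/\mu(s)\le\rho_s(\mu)\le\Gamma.$$
Tychonoff's theorem now provides a solution on all of $P^\circ(S)$. ∎

In finite dimensions, convex domains again admit a midpoint test.

**Theorem 3.** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex, let $A:C\to\mathbb R^n$, and let $L>0$. If $A$ has an $L$-Lipschitz monotone extension, then*
$$\Big|Ax+Ay-2A\Big(\frac{x+y}2\Big)\Big|^2\le4L\langle Ax-Ay,x-y\rangle\qquad(x,y\in C).\tag{11}$$
*Conversely, if $A$ is $L$-Lipschitz and satisfies (11), it has a $K_nL$-Lipschitz monotone extension, where $K_n$ depends only on $n$.*

**Proof.** Necessity is Lemma 3 for $\mu=(\delta_x+\delta_y)/2$. For the converse, normalize $L=1$. Below, $K_n$ may change from line to line.

*Step 1: segments.* For $x,y\in C$, put $x_t=(1-t)x+ty$ and $r(t)=(1-t)Ax+tAy-Ax_t$. For $t\le\frac12$, inequality (11) and monotonicity give
$$|r(t)-\tfrac12r(2t)|\le\sqrt{\gamma(x,x_{2t})}\le\sqrt{2t\gamma(x,y)}.$$
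The symmetric estimate holds from the endpoint $y$. The number $R=\sup_{0<t<1}|r(t)|/\sqrt{\min(t,1-t)}$ is finite, because $A$ is Lipschitz, and it satisfies $R\le R/\sqrt2+\sqrt{2\gamma(x,y)}$. Hence
$$|r(t)|\le5\sqrt{t\gamma(x,y)}.\tag{12}$$

*Step 2: barycentres.* We claim that, with $K=40(n+1)$,
$$|g_\mu-Ax_\mu|\le K\sqrt{c(\mu)}\qquad(\mu\in P(C)).\tag{13}$$
Apply Carathéodory's theorem to the points $(s,As,\langle As,s\rangle)$. We may thus assume that $\mu$ has atoms $s_1,\dots,s_N$ with $N\le2n+2$. Double these atoms one at a time: put
$$m_k=\mu+\sum_{j\le k}\mu(s_j)\delta_{s_j},\qquad \mu_k=\frac{m_k}{\|m_k\|_1},\qquad e_k=\|m_k\|_1(g_{\mu_k}-Ax_{\mu_k}).$$
Then $e_N-e_0=g_\mu-Ax_\mu$. Also $\mu_k=(1-t)\mu_{k-1}+t\delta_{s_k}$ with $t\le\mu_{k-1}(s_k)$. By (1) and $\mu_{k-1}\le2\mu$,
$$t\,\gamma(x_{\mu_{k-1}},s_k)\le\sum_s\mu_{k-1}(s)\gamma(x_{\mu_{k-1}},s)=c(\mu_{k-1})\le4c(\mu).$$
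Now $e_k-e_{k-1}=\|m_k\|_1r(t)$ for the segment from $x_{\mu_{k-1}}$ to $s_k$. So (12) gives $|e_k-e_{k-1}|\le20\sqrt{c(\mu)}$, and (13) follows.

*Step 3: a rough extension.* Fix $x\in\mathbb R^n$, and put $s=P_Cx$ and $d=d(x)=|x-s|$. Run Algorithm 2 on a finite $F\subset C$ containing $s$, with $\rho=0$, $\Theta=0$ and $\lambda=K^2$. Let $\nu\to\delta_s$ in (2), and use (1) and (13). With $c=c(\mu)$ we get
$$\begin{aligned}c+4\lambda|w|^2&\le\langle As-g_\mu-2\lambda w,\ s-x-w\rangle\\&\le\big(d+(1+2\lambda)|w|+K\sqrt c\big)(d+|w|).\end{aligned}$$
Young's inequality gives
$$c/2+(\lambda-2)|w|^2\le(\lambda+2)d^2+2\lambda d|w|.$$
Hence $|w|+\sqrt c\le K_nd$, and so $|B_Fx-As|\le K_nd$. Passing to the limit in $F$, we obtain a monotone extension $B$ with
$$|Bx-AP_Cx|\le K_nd(x)\qquad(x\in\mathbb R^n).\tag{14}$$
It is measurable, because monotone maps on $\mathbb R^n$ are continuous almost everywhere [21, Chapter 12].

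*Step 4: smoothing.* Let $\chi$ be a smooth, even probability density supported in the unit ball. For $r\ge0$ put
$$U(x,r)=\int B(x+r\xi)\chi(\xi)\,d\xi,\qquad V(x,r)=\int\langle B(x+r\xi),\xi\rangle\chi(\xi)\,d\xi.$$
Monotonicity of $B$ shows that $V\ge0$ and that $(x,r)\mapsto(U,V)$ is monotone. Define
$$\hat Ax=U(x,d(x))+V(x,d(x))\nabla d(x),$$
with $\nabla d=0$ on $C$. Then $\hat A=A$ on $C$. Since $d$ is convex, $\langle\nabla d(x),x-y\rangle\ge d(x)-d(y)$. Writing $U_x=U(x,d(x))$ and $V_x=V(x,d(x))$, we obtain
$$\langle\hat Ax-\hat Ay,x-y\rangle\ge\langle U_x-U_y,x-y\rangle+(V_x-V_y)(d(x)-d(y))\ge0.$$

Let $x\notin C$. By (14), $|B-AP_Cx|\le K_nd(x)$ on the ball of radius $2d(x)$ about $x$. Subtracting this constant from $B$ changes $U$ by a constant and leaves $V$ unchanged. Differentiating the kernels therefore bounds the first derivatives of $U$ and $V$ at $(x,d(x))$ by $K_n$. We also have
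$$|U_x-AP_Cx|+V_x\le K_nd(x).$$
The local Lipschitz constant of $\nabla d=(I-P_C)/d$ at $x$ is at most $2/d(x)$.

Thus $\hat A$ is locally $K_n$-Lipschitz off $C$, continuous across $\partial C$, and $1$-Lipschitz on $C$. Restricting to segments shows that it is globally $K_n$-Lipschitz. ∎

Call $T\subset S$ *null* if $\gamma$ vanishes on $T\times T$.

**Theorem 4.** *Let $S$ be a finite subset of a Hilbert space $H$, and let $A:S\to H$ be monotone. The following are equivalent:*

- *(a) $A$ has a continuous monotone extension;*
- *(b) on each null subset of $S$, $A$ agrees with an affine map;*
- *(c) $A$ has a Lipschitz monotone extension.*

*For rational data in $\mathbb R^n$, with $n$ part of the input, deciding these properties is coNP-complete.*

**Proof.** Clearly (c) implies (a). Assume (a), with extension $B$. Lemma 3 gives $g_\mu=Bx_\mu$ for every $\mu$ supported on a null set. So $A$ respects all affine dependences in that set, which is (b).

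Assume (b). For distinct $s,t\in S$, define on $P^\circ(S)$
$$m=\mu(s)+\mu(t),\qquad \psi=-\frac{\mu(s)\mu(t)}m,\qquad \rho^{st}=(m+\psi)\nabla\psi-\psi\nabla m.$$
Let $\sigma=\mu(s)/m$. Since $m+\psi\ge3m/4$, differentiation in a direction $h$ gives
$$\begin{aligned}h\cdot D\rho^{st}h&=(\nabla\psi\cdot h)^2+(m+\psi)D^2\psi(h,h)\\&\ge\big((1-\sigma)^2h_s+\sigma^2h_t\big)^2+\tfrac32\big((1-\sigma)h_s-\sigma h_t\big)^2\\&\ge\tfrac14\min(h_s^2,h_t^2).\end{aligned}$$
For the last step, use the first square if $h_sh_t\ge0$ and the second otherwise.

Hence $\rho=\sum_{\{s,t\}}\gamma(s,t)\rho^{st}$ satisfies (C2) with
$$\Theta(\mu,\nu)=\tfrac14\sum_{\{s,t\}}\gamma(s,t)\min(h_s^2,h_t^2),\qquad h=\mu-\nu.$$
Since $\rho^{st}=O(m)$, the map $\rho$ extends continuously to $P(S)$, and $\rho(\delta_s)=-\gamma(s,\cdot)$. Monotonicity then gives (C3).

Let $\tau$ be the largest value of $\min(|h_s|,|h_t|)$ over pairs with $\gamma(s,t)>0$, or zero if there is no such pair. Then $\tau=O(\sqrt\Theta)$, and $T=\{s:|h_s|>\tau\}$ is null. Write $h=h'+h''$, where $h'$ is supported on $T$ and has total mass zero, and $\|h''\|_1\le2|S|\tau$.

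By (b), $x_{h'}=0$ implies $g_{h'}=0$. There are finitely many null sets, so $|g_{h'}|\le K|x_{h'}|$ with $K$ depending only on the data. Hence $|g_h|\le K|x_h|+K'\sqrt\Theta$, and Lemma 5 gives (c).

A null set and an affine dependence violated by $A$ form a polynomial-size certificate that (b) fails. So the problem is in coNP.

For hardness, take an instance of SUBSET SUM [22], with positive integers $k=(k_1,\dots,k_m)$ and target $b>0$. For $z=(u,v,u',v',t)\in(\mathbb R^m)^4\times\mathbb R$, define
$$Xz=(u-u',\ v+v',\ u+v-t\mathbf 1,\ k\cdot u-bt,\ 0),\qquad Gz=(-v,\ -u',\ 0,\ 0,\ t).$$
Then $\langle Gz,Xz\rangle=-u\cdot v-u'\cdot v'$. Let $S$ consist of $0$ and the distinct points $Xe_i$, where $e_i$ runs over the standard basis. Put $A0=0$ and $A(Xe_i)=Ge_i$.

The value of $\gamma$ is $1$ on the coordinate pairs $\{u_j,v_j\}$ and $\{u_j',v_j'\}$, and $0$ on all other pairs. So $A$ is monotone. Moreover, (b) fails exactly when some $z$ satisfies
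$$Xz=0,\qquad Gz\ne0,\qquad u_jv_j=u_j'v_j'=0\quad\text{for all }j.$$
If $t=0$, the equations force $z=0$. If $t\ne0$, then $u/t\in\{0,1\}^m$ solves the instance. Conversely, a solution $u$ gives $z=(u,\mathbf 1-u,u,u-\mathbf 1,1)$. ∎

**Remark 1.** The results relate to earlier work as follows.

- (a) Theorems 1–4 supply necessary and sufficient conditions for the problem exposed in [12,14]. Unless P = NP, Theorem 4 also rules out any polynomial-time approximation of the best extension constant within a finite factor.
- (b) With $\rho=0$, Algorithm 2 is closely related to the proximal-average extension of Bauschke and Wang [9]. The penalties are what produce continuity in Theorems 1, 2 and 4. The formulas for $\rho^0$ and $\rho^{st}$ use the classical monotonicity of saddle operators [20].
- (c) The use of reversible Markov chains and duality in extension problems goes back to Ball [15]; see also [16]. Those results concern Lipschitz maps without monotonicity.
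- (d) The passage from midpoints to general measures in Corollary 1 follows an idea of Bruck [17]. Smoothing at the scale of the distance to a set is classical in Whitney extension. The term $V\nabla d$ is what keeps it monotone.

## 4. Examples

**Example 1.** On $C=[-1,1]\times[0,1]$, let
$$A(x,y)=\big(2xy,\ \tfrac12-x^2\big).$$
This is the Karush–Kuhn–Tucker operator of the constraint $x^2\le\frac12$. It is Lipschitz, and it is monotone because $\gamma((x,y),(x',y'))=(y+y')(x-x')^2$. Condition (6) fails at $p_\pm=(\pm1,0)$.

In fact, $A$ has no continuous *pseudomonotone* extension $B$. For $z=(0,-\varepsilon)$ we have $\langle Ap_\pm,z-p_\pm\rangle=\varepsilon/2>0$. Pseudomonotonicity would give $\langle Bz,z-p_\pm\rangle\ge0$. Adding these shows that the second coordinate of $Bz$ is nonpositive, although it must tend to $\frac12$ as $\varepsilon\to0$.

The regularization $A+\varepsilon I$ does extend, by Theorem 3. Its best extension constant has order $1/\varepsilon$ as $\varepsilon\to0$: condition (11) holds with $L=O(1/\varepsilon)$, and at $p_\pm$ it forces $L\ge1/(4\varepsilon)$.

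**Example 2.** Let $S$ consist of $0$ and the vertices of a regular $k$-simplex centred at $0$ in $\mathbb R^k\times\{0\}$. Put $A=0$ on the vertices and $A0=e_{k+1}$. Then $S$ is null, and $A$ is affine on each proper subset but not on $S$. By Theorem 4, extendability of subsets of bounded size cannot decide the problem in all dimensions.

**Example 3.** By Lemma 3, a Lipschitz monotone extension forces an inequality
$$|g_\mu-g_\nu|\le K\big(|x_\mu-x_\nu|+\sqrt{c(\mu)}+\sqrt{c(\nu)}\big).\tag{15}$$
This cannot replace (8). *For every integer $T\ge2$, there are finite monotone Euclidean data satisfying (15) with an absolute constant, all of whose monotone extensions have Lipschitz constant at least $T/8$.*

Let $d=T^3$, and take a finite $2d$-regular graph of girth greater than $4T+1$ [23]. Split each vertex $v$ into nodes $v^\pm$, each inheriting $d$ edges of conductance $1/d$. Join $v^+$ to $v^-$ with conductance $1$. Let $N$ be the number of nodes, and put $(\Lambda F)(i)=\sum_ja_{ij}(F(i)-F(j))$. Let $\pi_i$ be the $i$th row of $(I+T\Lambda)^{-1}$. We claim that, with $K$ absolute,
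$$|\theta|\le K\Big\|\sum_v\theta_v(\pi_{v^+}-\pi_{v^-})\Big\|_1\qquad(\theta\in\mathbb R^{N/2}).\tag{16}$$

Since $\pi_i\cdot(I+T\Lambda)F=F(i)$, it suffices to find, for each unit vector $\eta$, a function $F$ with
$$F(v^+)-F(v^-)=\eta_v,\qquad \|F\|_\infty=O(1),\qquad\|\Lambda F\|_\infty=O(1/T).$$
The entries with $|\eta_v|\le1/T$ are handled by placing $\pm\eta_v/2$ at $v^\pm$. The other vertices form a set $Z$ with $|Z|\le T^2$.

Call an edge at $v\in Z$ *free* if it does not begin a geodesic of length at most $2T$ to another point of $Z$. Let $R_v$ consist of $v$ and all vertices reached by geodesics of length at most $T$ beginning with a free edge. These sets are disjoint. Indeed, balls of radius $2T$ are trees, so if $y\in R_v\cap R_u$ with $u\ne v$, the geodesic from $u$ to $y$ passes through $v$. Its first edge is then not free.

Put $F_v(v^\pm)=\pm1$. On both nodes of $y\in R_v\setminus\{v\}$, put $F_v=\pm3(1-\operatorname{dist}(v,y)/T)$, using the sign of the node through which the geodesic leaves $v$. Put $F_v=0$ elsewhere.

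At most a fraction $1/T$ of the inherited edges at $v^\pm$ are not free. Hence $\Lambda F_v(v^\pm)=\pm(2+1-3)+O(1/T)$, and $\Lambda F_v=O(1/T)$ throughout $R_v$. Outside $R_v$ we have $|\Lambda F_v|\le1/d$. So $\sum_{v\in Z}\eta_vF_v/2$ handles the remaining entries, and (16) follows.

Let $W$ be the span of the vectors $\pi_{v^+}-\pi_{v^-}$, and let $Q$ be the orthogonal projection onto $W^\perp$. Define a linear map $G$ by $G(\pi_{v^+}-\pi_{v^-})=e_v$ and $G=0$ on $W^\perp$. By (16),
$$|Gh|\le K\|h\|_1+K\sqrt N\,|Qh|.\tag{17}$$
Take the data
$$s_{i,\pm}=(\pm e_i,\ \sqrt N\,Qe_i,\ 0),\qquad As_{i,\pm}=(\pm e_i,\ 0,\ Ge_i).$$

Here $\gamma$ is the squared distance between first components, so $\gamma\ge2$ off the diagonal and $c\le1$. If $s$ is a heaviest atom of $\mu$, then
$$\|\mu-\delta_s\|_1\le2c(\mu)\le2\sqrt{c(\mu)}.$$
Comparing the first components of the heaviest atoms of $\mu$ and $\nu$ bounds $\|\mu-\nu\|_1$ by an absolute multiple of the bracket in (15). Together with (17), this proves (15).

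Finally, join node $i$ to both boundary points $s_{i,\pm}$ with conductance $1/(2T)$. The pairs
$$x_i=(0,\sqrt N\,Q\pi_i,0),\qquad g_i=(0,0,G\pi_i)$$
form a network over $A$ with $\mathcal E(g,x)=N/T$. Across each of the $N/2$ edges $v^+v^-$, the point $x$ is unchanged while $g$ changes by a unit vector. Thus (8) forces $N/2\le4LN/T$, that is, $L\ge T/8$.

## 5. Conclusions

Assuming that a cost operator is monotone and regular on the whole space is a real restriction on the original problem. We have characterized this restriction for uniform continuity, with bounded graphs in uniformly convex and uniformly smooth spaces, and for Lipschitz continuity, with arbitrary domains in Hilbert spaces. On the convex sets covered by Corollary 1 and Theorem 3, it says that $A$ must be nearly affine along every segment on which $\langle Ax-Ay,x-y\rangle$ is small.

We have not characterized pseudomonotone extensions, or Lipschitz extensions in infinite-dimensional non-Hilbert spaces. We also leave open whether (15) suffices for nonconvex subsets of $\mathbb R^n$ with a loss depending only on $n$.

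## References

1. The source paper, on a modified inertial Mann-type subgradient extragradient method for pseudomonotone variational inequalities and quasi-Bregman nonexpansive mappings in $p$-uniformly convex Banach spaces. Its title and authors were not included in the supplied copy.
2. P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations. *Acta Math.* 115 (1966).
3. G. M. Korpelevich, The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* 12 (1976).
4. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* 148 (2011).
5. Yu. Malitsky, Projected reflected gradient methods for monotone variational inequalities. *SIAM J. Optim.* 25 (2015).
6. M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22 (1934).
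7. G. J. Minty, Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29 (1962).
8. H. Debrunner, P. Flor, Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* 15 (1964).
9. H. H. Bauschke, X. Wang, The kernel average for two convex functions and its application to the extension and representation of monotone operators. *Trans. Amer. Math. Soc.* 361 (2009).
10. A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017).
11. D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274 (2018).
12. E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM J. Optim.* 30 (2020).
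13. E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. arXiv:2110.04261.
14. A. Rubbens, J. M. Hendrickx, A. Taylor, A constructive approach to strengthen algebraic descriptions of function and operator classes. Preprint, 2025.
15. K. Ball, Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2 (1992).
16. M. Mendel, A. Naor, Spectral calculus and Lipschitz extension for barycentric metric spaces. arXiv:1301.3963.
17. R. E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. *Israel J. Math.* 38 (1981).
18. S. Kamimura, W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space. *SIAM J. Optim.* 13 (2002).
19. G. Pisier, Martingales with values in uniformly convex spaces. *Israel J. Math.* 20 (1975).
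20. R. T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems. *Proc. Sympos. Pure Math.* 18, Part 1 (1970).
21. R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*. Springer, 1998.
22. R. M. Karp, Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.
23. P. Erdős, H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* 12 (1963).
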